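# Minimax optimal acceleration of one-parameter relaxation methods for singular saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent singular saddle point problems with a symmetric positive definite leading block. We assume exact solves with this block and with a preconditioner $Q$, and that the extreme nonzero eigenvalues of the preconditioned Schur complement are known and distinct. Yun's optimally scaled one-parameter relaxation (OPR) methods have semi-convergence factor $\rho$, but their worst-case error after $k$ steps is at least of order $k\rho^k$. We modify them, without additional solves, so as to minimize the worst-case joint error of both unknowns among all linear-span methods. In the norm defined by $Q$, the minimum is $M\rho^k(1+O(\rho^k))$ with an explicit constant $M$. In the Schur complement seminorm, relative to the initial error of the multiplier, we find and attain the exact minimum for every $k\ge2$.

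## 1. Introduction

This paper concerns the saddle point problem

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix},\tag{1}$$

where $A\in\mathbb R^{m\times m}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$, $0<\operatorname{rank}B<n\le m$, and $q\in\operatorname{range}B^T$. Such singular consistent systems arise, for instance, in incompressible flow and in optimization with redundant constraints [2].

For $B$ of full column rank, Golub et al. [7] introduced the SOR-like method, and Bai et al. [1] found the optimal parameters of the generalized SOR method. Zheng et al. [14] analyzed the latter, also called the parameterized Uzawa (PU) method, for rank-deficient $B$. Yun [13, Theorems 3.13 and 3.16] showed that two one-parameter relaxation (OPR) methods with scaled preconditioners reach the optimal semi-convergence factor of the PU method,

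$$\rho=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}}.$$

Here $\mu_{\min}$ and $\mu_{\max}$ are the extreme nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$, and $Q$ is a symmetric positive definite preconditioner. Hadjidimos and Tzoumas [11] later proved that several optimally tuned relaxation methods are equivalent.

The factor $\rho$ does not determine the error after $k$ steps. Indeed, the experiments in [13] converge faster with a perturbed scaling than with the optimal one. Chen et al. [3] estimated semi-contraction factors of the generalized SOR method, and norms of SOR operators are studied in [10, 12]. Optimal stationary second-order iterations are known to lose a factor of order $k$, which the Chebyshev method avoids [6, 8]. The Chebyshev bound is sharp even for conjugate gradients (CG) [9], so $\rho$ itself cannot be lowered in the worst case. For a single block of unknowns the best constant is a scalar problem on weighted residual polynomials [4]. For the pair $(x,y)$ it is a vector-valued problem, for which we know of no earlier solution.

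Our aim is to solve this problem and to attain its value with OPR iterates. The resulting constant in the $Q$-norm is strictly smaller than that of the Chebyshev–Uzawa method and, in an explicit range of weights, than that of the CG–Uzawa method. Our lower bounds build on the argument of [9] and on de la Vallée Poussin's alternation principle. The polynomials in Theorem 3.3 are of the type introduced by Freund and Ruscheweyh [5] for a complex Chebyshev problem, and Theorem 3.2 uses a variant with a Blaschke factor.

Section 2 defines the class of methods and proves three lemmas. Section 3 presents the new methods, proves their optimality and compares them with earlier ones. Section 4 evaluates the constants for the examples of [13], and Section 5 concludes.

## 2. Preliminaries for worst-case analysis

Fix $0<\mu_{\min}<\mu_{\max}$, and put $S=B^TA^{-1}B$, $G=Q^{-1}S$ and

$$s=\Big(\frac{\sqrt{\mu_{\min}}+\sqrt{\mu_{\max}}}2\Big)^2,\qquad \omega=1-\rho^2,\qquad \tau=\frac1{\omega s},\qquad t(\mu)=\frac{1+\rho^2-\mu/s}{2\rho}.$$

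Both optimally scaled OPR methods of [13] are the iteration

$$x_{k+1}=(1-\omega)x_k+\omega A^{-1}(b-By_k),\qquad y_{k+1}=y_k+\tau Q^{-1}(B^Tx_{k+1}-q).\tag{2}$$

The substitution $t(\mu)=\cos\theta$ maps $\theta\in[0,\pi]$ increasingly onto $\mu\in[\mu_{\min},\mu_{\max}]$. Let $\Pi_k$ be the space of real polynomials of degree at most $k$. Let $C_k$ be the Chebyshev polynomial of the first kind, and put $c_k=C_k(t(0))=(\rho^k+\rho^{-k})/2$.

Given $z_0=(x_0,y_0)$, let $z_*=(x_*,y_*)$ be the solution of (1) for which $\eta=y_0-y_*$ is $Q$-orthogonal to $\ker B$. Fix a weight $\gamma>0$. For $N\in\{Q,S\}$, write $\|y\|_N^2=y^TNy$ and

$$\|z\|_{\gamma,N}^2=\gamma^{-1}\|x\|_A^2+\|y\|_N^2 .$$

The worst-case errors of a method with $k$th output $z_k$ are

$$E_k^N=\sup\frac{\|z_k-z_*\|_{\gamma,N}}{\|z_0-z_*\|_{\gamma,N}},\qquad \hat E_k^N=\sup\frac{\|z_k-z_*\|_{\gamma,N}}{\|y_0-y_*\|_N}.$$

The suprema run over all problems (1) and preconditioners $Q$, of any size, with the given $\mu_{\min}$ and $\mu_{\max}$, and over all $z_0$ with $\eta\ne0$. Clearly $E_k^N\le\hat E_k^N$.

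Put $f=A^{-1}(b-By_0)-x_0$ and $g=Q^{-1}(B^Tx_0-q)$, and define

$$\mathcal Y_0=\operatorname{span}\{g\},\qquad \mathcal X_k=\operatorname{span}\{f\}+A^{-1}B\mathcal Y_{k-1},\qquad \mathcal Y_k=\operatorname{span}\{g\}+Q^{-1}B^T\mathcal X_k .$$

A *linear-span method* is one whose $k$th output lies in $z_0+\mathcal X_k\times\mathcal Y_k$. Its coefficients may depend on $k$ and on the problem in any way. The class contains (2) with arbitrary variable parameters. It also contains Krylov methods with block diagonal or block triangular preconditioners built from $A$ and $Q$, when $k$ counts the solves with $A$.

In the following lemmas, $w(\mu)=\mu/\gamma$ if $N=Q$, and $w(\mu)=1/\gamma$ if $N=S$.

**Lemma 2.1.** *If $y-y_*=P(G)\eta$ and $x-x_*=-A^{-1}BR(G)\eta$ for real polynomials $P$ and $R$, then*

$$\|z-z_*\|_{\gamma,N}\le\max_{[\mu_{\min},\mu_{\max}]}(P^2+wR^2)^{1/2}\,\|\eta\|_N .$$

*Proof.* Expand $\eta$ in $Q$-orthonormal eigenvectors of $G$. Only nonzero eigenvalues occur, and $\|A^{-1}Bv\|_A=\|v\|_S$ for every $v$. □

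The next lemma turns an alternating polynomial into a lower bound for all linear-span methods.

**Lemma 2.2.** *Let $a\ge0$ and $h\in\Pi_1$ with $h(0)>0$. Let $p\ge1$ be such that $aP+hR\in\Pi_p$ for all $P\in\Pi_k$ and $R\in\Pi_{k-1}$. Put $W=(a^2+h^2/w)^{1/2}$. Suppose that $\ell>0$, $H\in\Pi_p$ and $\mu_{\min}=\mu_0<\dots<\mu_p=\mu_{\max}$ satisfy*

$$H(0)\le a+h(0),\qquad (-1)^jH(\mu_j)\ge\ell\,W(\mu_j)>0\quad(0\le j\le p).$$

*Then every linear-span method satisfies*

$$\hat E_k^N\ge\ell,\qquad E_k^N\ge\frac{\ell}{1+\ell}.\tag{3}$$

*Proof.* The Lagrange coefficient $L_j=\prod_{i\ne j}\mu_i/(\mu_i-\mu_j)$ has sign $(-1)^j$. Put $\Lambda=\sum_j|L_j|W(\mu_j)$ and $\nu_j=|L_j|W(\mu_j)/\Lambda$. Then

$$a+h(0)\ge H(0)=\sum_jL_jH(\mu_j)\ge\ell\Lambda .$$

Let $P\in\Pi_k$ with $P(0)=1$, let $R\in\Pi_{k-1}$, and put

$$u=|1-R(0)|,\qquad V^2=\sum_j\nu_j(P^2+wR^2)(\mu_j).$$

Interpolation of $aP+hR$ at $0$ and two applications of the Cauchy–Schwarz inequality give

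$$(a+h(0))(1-u)\le|a+h(0)R(0)|\le\sum_j|L_j|W(\mu_j)\,(P^2+wR^2)^{1/2}(\mu_j)\le\Lambda V.$$

Hence $V\ge\ell\max\{1-u,0\}$.

Now take $m=n=p+2$ and

$$A=Q=I,\qquad B=\operatorname{diag}(\sqrt{\mu_0},\dots,\sqrt{\mu_p},0),\qquad b=q=0.\tag{4}$$

Let $x_0=(0,\dots,0,\xi\sqrt\gamma)^T$ with $\xi>0$. Let the entries of $y_0$ be $\sqrt{\nu_j}$ if $N=Q$ and $\sqrt{\nu_j/\mu_j}$ if $N=S$, followed by $0$. Then

$$z_*=0,\qquad \|y_0\|_N=1,\qquad \|z_0\|^2_{\gamma,N}=1+\xi^2,\qquad g=0,\qquad f=-x_0-By_0 .$$

By induction on $k$, the output of a linear-span method has the form

$$y_k=P(G)y_0,\qquad x_k=(1-R(0))x_0-BR(G)y_0,$$

with $P$ and $R$ as above. Therefore

$$\|z_k\|_{\gamma,N}^2=u^2\xi^2+V^2\ge u^2\xi^2+\ell^2\max\{1-u,0\}^2\ge\frac{\ell^2\xi^2}{\ell^2+\xi^2}.$$

Letting $\xi\to\infty$ proves the first bound in (3). Taking $\xi^2=\ell$ proves the second. □

The last lemma describes the shape of nearly extremal pairs of polynomials. For $\alpha>0$ put

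$$\Gamma(\alpha)=\begin{cases}1+\alpha^2,&\alpha\le1,\\ 2\alpha,&\alpha\ge1.\end{cases}$$

**Lemma 2.3.** *Let $k\ge2$, $\alpha>0$ and $\lambda=\min\{\alpha^2,1\}$. Let $\psi(\theta)$ be continuous on $[0,\pi]$ with $\psi(0)=0$ and $\psi(\pi)=\pi$. Assume that $\sqrt w\cos\psi$ is the restriction of a polynomial in $\mu$ of degree at most one that is positive at $0$. Put $\phi=k\theta-\psi$ and*

$$F=(F_1,F_2)=\big(\cos(\phi+\psi)-\lambda\cos(\phi-\psi),\ 2\alpha\cos\phi\big).$$

*Suppose that $P\in\Pi_k$ and $R\in\Pi_{k-1}$ are positive at $0$, and that $\|(P,\sqrt wR)-F\|_2\le\Delta$ for all $\theta$.*

(i) *A method with the error polynomials $P/P(0)$ and $R/R(0)$ in Lemma 2.1 satisfies*
$$\hat E_k^N\le\frac{\Gamma(\alpha)+\Delta}{\min\{P(0),R(0)\}}.$$

(ii) *If $\Delta<\Gamma(\alpha)$, then every linear-span method satisfies (3) with*
$$\ell=\frac{\Gamma(\alpha)-\Delta}{\max\{P(0),R(0)\}}.$$

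*Proof.* For $\alpha\le1$ we have the identity

$$\|F\|_2^2+\big(\sin(\phi+\psi)+\lambda\sin(\phi-\psi)\big)^2=(1+\lambda)^2 .$$

For $\alpha\ge1$ we have $F_1=-2\sin\phi\sin\psi$, so $\|F\|_2^2\le4\sin^2\phi+4\alpha^2\cos^2\phi\le4\alpha^2$. Thus $\|F\|_2\le\Gamma(\alpha)$ in both cases, and (i) follows from Lemma 2.1.

For (ii), put $D=\max\{P(0),R(0)\}$ and first let $\alpha<1$. In Lemma 2.2 take

$$p=k,\qquad a=1-\lambda,\qquad h=2\alpha\sqrt w\cos\psi,\qquad H=(aP+hR)/D .$$

Then $H(0)\le a+h(0)$ and $W=|1+\lambda e^{-2i\psi}|>0$. With $\chi=k\theta+\arg(1+\lambda e^{-2i\psi})$,

$$(1-\lambda)F_1+2\alpha F_2\cos\psi=(1+\lambda)\big(\cos(\phi+\psi)+\lambda\cos(\phi-\psi)\big)=\Gamma(\alpha)W\cos\chi .$$

The Cauchy–Schwarz inequality gives $|DH-\Gamma(\alpha)W\cos\chi|\le\Delta W$. The function $\chi$ is continuous, with $\chi(0)=0$ and $\chi(\pi)=k\pi$. So there are $0=\theta_0<\dots<\theta_k=\pi$ with $\chi(\theta_j)=j\pi$, and Lemma 2.2 applies at these points.

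If $\alpha\ge1$, take $p=k-1$, $a=0$, $h=1$ and $H=R/D$. Then $W=w^{-1/2}$ and $|DH-\Gamma(\alpha)W\cos\phi|\le\Delta W$. Since $\phi$ runs continuously from $0$ to $(k-1)\pi$, Lemma 2.2 applies again. □

## 3. Minimax acceleration of OPR methods for singular saddle point problems

We keep the parameters of (2) and add a decaying multiple of one fixed vector. Set

$$x_1=A^{-1}(b-By_0),\qquad \bar y_1=y_0,\qquad r=B^Tx_1-q,\qquad \delta_k=(1-k\omega)\rho^{2k-2},$$

and compute for $k\ge1$

$$\begin{aligned}y_k&=y_{k-1}+\tau Q^{-1}(B^Tx_k-q-\delta_kr),\\ x_{k+1}&=(1-\omega)x_k+\omega A^{-1}(b-By_k),\\ \bar y_{k+1}&=(1-\omega)\bar y_k+\omega y_k .\end{aligned}\tag{5}$$

Computing $(x_k,y_k)$ takes $k$ solves with $A$ and $k$ solves with $Q$, as in (2), and no inner products. The correction makes $y_k$ a rescaled Chebyshev iterate. To state this, define

$$Y_k=2\rho^kC_k(t(\mu))\quad(k\ge0),\qquad X_1=\omega,\qquad X_{k+1}=\rho^2X_k+\omega Y_k\quad(k\ge1).$$

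**Lemma 3.1.** *For $k\ge1$ we have $Y_k(0)=1+\rho^{2k}$, $X_k(0)=1-\delta_k$ and*

$$\tau\mu X_k=Y_{k-1}-Y_k-\omega\rho^{2k-2}.\tag{6}$$

*The iterates (5) satisfy $x_k=A^{-1}(b-B\bar y_k)$ and*

$$y_k-y_0=(Y_k(G)-Y_k(0))\eta,\qquad \bar y_k-y_0=(X_k(G)-X_k(0))\eta.\tag{7}$$

*Proof.* The values at $0$ follow from the formula for $c_k$ and from $\delta_{k+1}=\rho^2\delta_k-\omega\rho^{2k}$. Identity (6) follows by induction from $\omega\tau\mu=1+\rho^2-2\rho t$ and $Y_{k+1}=2\rho tY_k-\rho^2Y_{k-1}$. The formula for $x_k$ is immediate from (5).

In (7), the formulas for $y_0$ and $\bar y_1$ are trivial. Suppose that those for $y_{k-1}$ and $\bar y_k$ hold. Then $\bar y_k-y_*=(X_k(G)+\delta_k)\eta$. Moreover,

$$Q^{-1}(B^Tx_k-q)=-G(\bar y_k-y_*),\qquad Q^{-1}r=-G\eta .$$

Hence $y_k-y_{k-1}=-\tau GX_k(G)\eta$, and (6) gives the formula for $y_k$. The recurrence for $X_{k+1}$ then gives the formula for $\bar y_{k+1}$. □

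We first treat the norm defined by $Q$. Put

$$\beta=\frac{\omega}{2\rho}\sqrt{\frac s\gamma}=\frac{\sqrt{\mu_{\min}\mu_{\max}}}{(\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}})\sqrt\gamma},\qquad \lambda=\min\{\beta^2,1\},\qquad Z_k=Y_k+\lambda(Y_{k-1}-X_k).$$

The *OPR-Q method* runs (5) and returns

$$\hat x_k=x_1+\frac{x_k-x_1}{1-\delta_k},\qquad \hat y_k=y_0+\frac{y_k-y_0+\lambda(y_{k-1}-\bar y_k)}{Z_k(0)},$$

where $Z_k(0)=1+\rho^{2k}+\lambda(2-k\omega)\rho^{2k-2}$. The outputs are not fed back into (5), so the number of steps need not be fixed in advance. This is a linear-span method, and our main theorem identifies its error constant as the best possible one.

**Theorem 3.2.** *Let $k\ge3$, $\varepsilon=\rho^{k-2}$ and*

$$M=\begin{cases}2(1+\beta^2),&\beta\le1,\\ 4\beta,&\beta\ge1.\end{cases}$$

*For every initial vector, the OPR-Q method satisfies*

$$\|\hat z_k-z_*\|_{\gamma,Q}\le M\rho^k\,\frac{1+\sqrt2\,\varepsilon}{1-\varepsilon}\,\|y_0-y_*\|_Q .$$

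*If $\sqrt2\,\varepsilon<1$, then every linear-span method satisfies (3) with $N=Q$ and*

$$\ell=M\rho^k\,\frac{1-\sqrt2\,\varepsilon}{1+3\varepsilon}.$$

*Consequently, for fixed $\mu_{\min}$, $\mu_{\max}$ and $\gamma$, the infima of $E_k^Q$ and $\hat E_k^Q$ over all linear-span methods are both $M\rho^k(1+O(\rho^k))$, and OPR-Q attains this expression.*

*Proof.* By the arithmetic–geometric mean inequality,

$$k\omega\rho^{k-1}\le\omega\sum_{j=0}^{k-1}\rho^{2j}<1 .$$

Thus $0<k\omega\rho^{2k-2}<\varepsilon$, and therefore

$$1-\varepsilon\le X_k(0),\,Z_k(0)\le1+3\varepsilon.\tag{8}$$

In particular the outputs are well defined. By Lemma 3.1, their error polynomials are $Z_k/Z_k(0)$ for $y$ and $X_k/X_k(0)$ for $x$.

We apply Lemma 2.3 with $\alpha=\beta$, $P=Z_k/(2\rho^k)$ and $R=X_k/(2\rho^k)$. Define $d>0$ and $\psi\in[0,\pi]$ by

$$e^{i\theta}-\rho=de^{i\psi}.$$

Then $d^2=\mu/s$ and $d\ge1-\rho$, and $\psi$ runs continuously from $0$ to $\pi$. Also

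$$\sqrt w\cos\psi=\sqrt{s/\gamma}\,(t(\mu)-\rho),$$

which is affine in $\mu$ and positive at $0$.

Put $v=\omega/d$, so that $0<v<2$ and $\sqrt w=2\beta\rho/v$. We have $\tau\mu=d^2/\omega$ and

$$Y_{k-1}-Y_k=2\rho^{k-1}\operatorname{Re}\big(e^{-ik\theta}(e^{i\theta}-\rho)\big)=2\rho^{k-1}d\cos\phi .$$

Hence (6) becomes

$$X_k=2\rho^{k-1}v\cos\phi-\rho^{2k-2}v^2 .$$

Next,

$$ve^{i\psi}-e^{i\theta}=\frac{\omega}{e^{-i\theta}-\rho}-e^{i\theta}=\rho\,\frac{e^{i\theta}-\rho}{e^{-i\theta}-\rho}=\rho e^{2i\psi}.$$

Multiplying by $2\rho^{k-1}e^{-ik\theta}$ and taking real parts, we get

$$X_k-Y_{k-1}=2\rho^k\cos(\phi-\psi)-\rho^{2k-2}v^2 .$$

Since $Y_k=2\rho^k\cos(\phi+\psi)$, it follows that

$$(P,\sqrt wR)=F+\big(\tfrac12\lambda v^2\rho^{k-2},\ -\beta v\rho^{k-1}\big).$$

The last vector has length at most $2\varepsilon\sqrt{\lambda^2+\beta^2}\le\sqrt2\,\varepsilon\,\Gamma(\beta)$. Both bounds now follow from Lemma 2.3, (8) and $M=2\Gamma(\beta)$. □

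For the seminorm defined by $S$, the problem can be solved with no remainder term. Given $k\ge2$, let $\alpha_k>0$ be the solution of

$$2\alpha_k\sqrt\gamma\,c_{k-1}=c_k-\lambda_kc_{k-2},\qquad \lambda_k=\min\{\alpha_k^2,1\}.\tag{9}$$

It exists and is unique, because the left side increases from $0$ to $\infty$ while the right side is positive and nonincreasing. Finding it requires only a linear or a quadratic equation. The *OPR-S method* runs (5) and returns

$$\hat x_k=x_1+\frac{A^{-1}(b-By_{k-1})-x_1}{1+\rho^{2k-2}},\qquad \hat y_k=y_0+\frac{y_k-y_0-\lambda_k\rho^2(y_{k-2}-y_0)}{2\rho^k(c_k-\lambda_kc_{k-2})}.$$

The vector $A^{-1}(b-By_{k-1})$ has already been computed in forming $x_k$.

**Theorem 3.3.** *For every $k\ge2$ and $\gamma>0$, the minimum of $\hat E_k^S$ over all linear-span methods is*

$$\ell_k=\frac{\Gamma(\alpha_k)}{2\alpha_k\sqrt\gamma\,c_{k-1}},$$

*and the OPR-S method attains it. The infimum of $E_k^S$ lies between $\ell_k/(1+\ell_k)$ and $\ell_k$. Moreover,*

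$$\ell_k^2<c_k^{-2}+\gamma^{-1}c_{k-1}^{-2}.\tag{10}$$

*Proof.* Put

$$P=C_k(t)-\lambda_kC_{k-2}(t),\qquad R=2\alpha_k\sqrt\gamma\,C_{k-1}(t).$$

By (9), $P(0)=R(0)>0$. By (7), the error polynomials of OPR-S are $P/P(0)$ and $R/R(0)$. With $\alpha=\alpha_k$ and $\psi=\theta$, we have $(P,\sqrt wR)=F$ exactly, and $\sqrt w\cos\psi=t(\mu)/\sqrt\gamma$. So Lemma 2.3 applies with $\Delta=0$, and its two bounds for $\hat E_k^S$ both equal $\ell_k$. The bounds for $E_k^S$ follow from (3) and $E_k^S\le\hat E_k^S$.

Finally, $\Gamma(\alpha_k)^2=(1-\lambda_k)^2+4\alpha_k^2$, so

$$\ell_k^2=\Big(\frac{1-\lambda_k}{c_k-\lambda_kc_{k-2}}\Big)^2+\frac1{\gamma c_{k-1}^2}.$$

This implies (10), since $c_{k-2}<c_k$. □

By the *Chebyshev–Uzawa* and *CG–Uzawa* methods we mean the following. The vector $y_k$ is the $k$th Chebyshev or CG iterate for $Sy=B^TA^{-1}b-q$ with preconditioner $Q$, and $x_k=A^{-1}(b-By_{k-1})$. Both are linear-span methods. We do not charge CG for the extra solve needed for its last step length.

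The right side of (10) is what the classical Chebyshev bound gives for either method. The next corollary replaces it, for CG, by the exact value.

**Corollary 3.4.** *For $k\ge2$, the CG iterates satisfy the sharp inequality*

$$\|y_k-y_*\|_S^2+\gamma^{-1}\|y_{k-1}-y_*\|_S^2\le\ell_k^2\,\|y_0-y_*\|_S^2 .$$

*Proof.* The left side is $\|z_k-z_*\|_{\gamma,S}^2$ for CG–Uzawa. CG minimizes each of its two terms over the respective Krylov space, so it is at most the corresponding quantity for OPR-S. Sharpness follows from the lower bound in Theorem 3.3. □

Thus OPR-S equals CG in the worst case while using no inner products. In the $Q$-norm, the new method is strictly better than the earlier ones in the following sense.

**Theorem 3.5.** *Let $\beta$ and $M$ be as in Theorem 3.2.*

(a) *The optimally scaled OPR iteration (2) satisfies*
$$E_k^Q\ge\Big((1+\rho)\Big(2\beta+\frac1{2\beta}\Big)k-1\Big)\rho^k .$$

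(b) *The Chebyshev–Uzawa method satisfies*
$$\lim_{k\to\infty}\rho^{-k}E_k^Q=2\Big(1+\frac{4\beta^2}{(1-\rho)^2}\Big)^{1/2}>M .$$

(c) *The CG–Uzawa method satisfies*
$$\liminf_{k\to\infty}\rho^{-k}E_k^Q\ge2\Big(1+2\beta^2+\frac{2\rho^2}{(1+\rho^2)^2}\Big)^{1/2},$$
*which exceeds $M$ whenever $\beta^2<\sqrt2\,\rho/(1+\rho^2)$.*

*Proof.* (a) Let $Gv=\mu_{\max}v$ with $\|v\|_Q=1$. The vectors $(\sqrt{\gamma/\mu_{\max}}\,A^{-1}Bv,\,0)$ and $(0,v)$ are orthonormal for $\|\cdot\|_{\gamma,Q}$. On their span, the iteration matrix of (2) is

$$T=\begin{pmatrix}\rho^2&-2\beta\rho(1+\rho)\\ \rho(1+\rho)/(2\beta)&1-(1+\rho)^2\end{pmatrix}.$$

Its trace is $-2\rho$ and its determinant is $\rho^2$. Hence $K=T+\rho I$ is nilpotent, and $\|K\|_2=|K_{12}|+|K_{21}|$. The claim follows from $T^k=(-\rho)^kI+k(-\rho)^{k-1}K$.

(b) Lemma 2.1 gives $(E_k^Q)^2\le c_k^{-2}+\mu_{\max}/(\gamma c_{k-1}^2)$. Equality holds for $x_0=x_*$ and $\eta=v$. Since $\mu_{\max}/(\gamma\rho^2)=4\beta^2/(1-\rho)^2$, the limit is as stated. It exceeds $M$ because $M^2=4(1-\lambda)^2+16\beta^2$.

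(c) Use problem (4) with $p=k$ and the nodes $t(\mu_j)=\cos(j\pi/k)$. For these nodes $\sum_j|L_j|=c_k$. Also $|L_j|$ is proportional to $\epsilon_j/\mu_j$, where $\epsilon_0=\epsilon_k=\frac12$ and $\epsilon_j=1$ otherwise. Take $x_0=0$, and let $y_0$ have the entries $\sqrt{\nu_j}$, where $\nu_j=|L_j|/c_k$, followed by $0$.

The CG polynomial minimizes $\sum_j\nu_j\mu_jP(\mu_j)^2$ subject to $\sum_jL_jP(\mu_j)=1$. Hence

$$P(\mu_j)=\frac{(-1)^j}{c_k\,\mu_j\sum_i\nu_i/\mu_i},\qquad \|y_k\|_Q^2=\frac{\sum_j\nu_j\mu_j^{-2}}{c_k^2\big(\sum_j\nu_j\mu_j^{-1}\big)^2}.$$

The integrals $J_i=\pi^{-1}\int_0^\pi(1+\rho^2-2\rho\cos\theta)^{-i}d\theta$ have the values

$$J_1=\frac1\omega,\qquad J_2=\frac{1+\rho^2}{\omega^3},\qquad J_3=\frac{1+4\rho^2+\rho^4}{\omega^5}.$$

Convergence of the trapezoidal rule therefore gives

$$\rho^{-2k}\|y_k\|_Q^2\to\frac{4J_1J_3}{J_2^2}=4+\frac{8\rho^2}{(1+\rho^2)^2}.$$

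Similarly, $\nu_j\mu_j=\sigma_k\epsilon_j/k$ with $\sigma_k\to s\omega$. The discrete orthogonality of $C_0,\dots,C_{k-1}$ on these nodes yields

$$\gamma^{-1}\|x_k\|_A^2=\frac1\gamma\min_{R\in\Pi_{k-1},\,R(0)=1}\sum_j\nu_j\mu_jR(\mu_j)^2=\frac{\sigma_k}{\gamma\big(1+2\sum_{i=1}^{k-1}c_i^2\big)}\sim8\beta^2\rho^{2k}.$$

Adding the two contributions proves the bound. For $\beta<1$ we have $M^2=4(1+2\beta^2+\beta^4)$, which gives the last claim. □

## 4. Numerical values

We evaluate the constants of Section 3 for $\gamma=\sqrt{\mu_{\min}\mu_{\max}}$. With this weight, $\gamma Q$ is the scaled preconditioner of [13, Theorem 3.16], and $\beta^2=\omega/(4\rho^2)$. The values of $\omega$ are the optimal PU parameters reported in [13, Tables 2–5] for the finer grids. The entries of Table 1 are rounded values of the formulas above; no new experiments were run.

**Table 1.** Leading term of $\rho^{-k}E_k^Q$ as $k\to\infty$.

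| Problem in [13] | $\omega$ | OPR and PU (at least) | Chebyshev–Uzawa | CG–Uzawa (at least) | OPR-Q |
|---|---|---|---|---|---|
| Example 4.1, Case I | 0.0707 | $7.66\,k$ | 15.45 | 2.48 | 2.04 |
| Example 4.1, Case II | 0.1895 | $4.85\,k$ | 9.90 | 2.54 | 2.12 |
| Example 4.2, Case I | 0.5115 | $3.40\,k$ | 7.09 | 2.80 | 2.52 |
| Example 4.2, Case II | 0.1956 | $4.78\,k$ | 9.77 | 2.54 | 2.12 |

For the first row, Theorem 3.5(a) shows that the worst-case relative error of (2) still exceeds $10^{-6}$ after 600 steps. By Theorem 3.2, that of OPR-Q is below $10^{-6}$ after 400 steps.

For this weight and $\mu_{\max}/\mu_{\min}\to\infty$, the constant $M$ tends to $2$. The Chebyshev–Uzawa constant grows like $2(\mu_{\max}/\mu_{\min})^{1/4}$, and the lower bound for CG–Uzawa tends to $\sqrt6$.

## 5. Conclusions

The optimal semi-convergence factor found in [13] has been sharpened to the optimal worst-case joint error after $k$ steps among all linear-span methods. In the $Q$-norm this error is $M\rho^k(1+O(\rho^k))$. In the Schur complement seminorm, relative to the initial error of the multiplier, it is exactly $\ell_k$ for every $k\ge2$. Both values are attained with the solves of the original OPR iteration.

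These are worst-case results in exact arithmetic, and the extremal problems have size of order $k$. On a particular spectrum CG may converge faster. The exact minimum in the $Q$-norm for each finite $k$ is not determined here.
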